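# An Integral Test for the Risk of the Nearest Neighbor Rule

Claude

*Autonomous unpublished manuscript*

**Abstract:** The finite-sample risk $R_m$ of the nearest neighbor rule is usually compared with its limit $R_\infty$ through the expected nearest neighbor distance. For a Lipschitz posterior probability this gives the rate $m^{-1/d}$. We show that for $d\ge2$ no fixed distribution satisfying a mild tail condition has this rate. The difference $R_m-R_\infty$ is $o(m^{-1/d})$, and the series $\sum m^{1/d-1}|R_m-R_\infty|$ converges. No density is assumed, and the support may be unbounded. Conversely, every decreasing sequence that passes this test is an eventual lower bound for $R_m-R_\infty$ under some distribution. For real-valued observations the conclusion $o(1/m)$ fails.

**Keywords:** Expected nearest neighbor distance, finite-sample risk, individual rate of convergence, nearest neighbor rule, square function.

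## 1 Introduction

Let $(X,\theta),(X^{(1)},\theta^{(1)}),\dots,(X^{(m)},\theta^{(m)})$ be i.i.d. pairs in $\mathbb R^d\times\{0,1\}$. The nearest neighbor rule predicts $\theta$ by the label $\theta'$ of the training point $X'$ closest to $X$. Its risk $R_m=P(\theta'\ne\theta)$ tends to a limit $R_\infty$ which is at most twice the Bayes risk (Cover and Hart [1]).

When $\eta(x)=P(\theta=1\mid X=x)$ is Lipschitz, the standard way to bound $R_m-R_\infty$ is through $d_m=\|X-X'\|$. Kulkarni and Posner [2] did this for bounded support. Rizk [3] did it for unbounded support, assuming a finite moment generating function and a lower bound on $-\log P(\|X-x\|>\varepsilon)$. Related estimates are given by Kohler et al. [4] and by Azadkia and Chatterjee [5]. This method cannot go below $m^{-1/d}$, because $Ed_m$ is at least of that order whenever $X$ has a density.

Faster rates are known under smoothness assumptions. Psaltis et al. [6] and Snapp and Venkatesh [7] obtained expansions beginning with $m^{-2/d}$. For closely related biases, Viel et al. [8] and Azadkia et al. [9] obtained this order for a $C^2$ regression function and a positive Lipschitz density on a regular compact set. Viel [10] allows unbounded support, with local Hölder conditions on the gradient of the regression function and on the logarithm of the density. In these results, regularity of the density makes the direction of $X'-X$ nearly symmetric.

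In this paper we ask whether, without such regularity, the risk of a fixed distribution can really converge as slowly as $m^{-1/d}$. For $d\geq 2$ and under a mild tail condition it cannot, and we determine how close it can come. Theorem 3.5 bounds the sum of $m^{1/d}|R_m-R_\infty|$ over all dyadic ranges of $m$. For every law of $X$, this bound has the right order when $\eta$ is least favorable. Theorem 4.2 shows that summability is the only restriction. Together they give the integral test of Corollary 4.3.

Our method measures, at each location and scale, how far the law of $X$ is from being uniform. It shows that the risk is of second order in this quantity and in the deviation of $\eta(1-\eta)$ from an affine function. Such coefficients are familiar in harmonic analysis (Dorronsoro [11], Tolsa [12]), as is the Carleson measure argument of Appendix B (Stein [13]). The lower bound uses a recursion of Rudin–Shapiro type, as in Fournier [14].

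## 2 Nearest Neighbor Classification

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, scaled so that $\|x\|\ge\max_i|x_i|$. We write $B(x,t)$ and $B^\circ(x,t)$ for closed and open balls, $|A|$ for Lebesgue measure, and $v(h)=|B(0,\|h\|)|$. Unless stated otherwise, $d\ge2$,
$$s=1-1/d,$$
and $C,c>0$ depend only on $d$ and the norm. The law of $X$ is $\mu$. Ties are broken uniformly at random. Breaking them by index gives the same risk.

Put $\sigma^2=\eta(1-\eta)$, so that $R_\infty=2E\sigma^2(X)$. Given $X$ and $X'$, the probability of error is $\eta(X)+\eta(X')-2\eta(X)\eta(X')$. As in [3, Lemma 2.1], it follows that
$$R_m-R_\infty=E[\sigma^2(X')-\sigma^2(X)]+E(\eta(X)-\eta(X'))^2.\tag{1}$$
Bounds through $Ed_m$ take the absolute value inside the first expectation. We keep the sign.

**Assumption 1.** For some $\lambda>0$, the function $\eta:\mathbb R^d\to[0,1]$ satisfies $|\eta(x)-\eta(y)|\le\lambda\|x-y\|$ for all $x,y$.

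The tails of $\mu$ enter only through
$$N=N_\lambda(\mu)=\sum_U P(\lambda X\in U)^{s}\in[1,\infty],$$
where $U$ runs over the cubes $n+[0,1)^d$, $n\in\mathbb Z^d$. Replacing $X$ by $\lambda X$, we take $\lambda=1$ in all lemmas and proofs.

We need an integral form of the law of $(X,X')$ that allows ties. For $0\le\tau\le1$ and a function $K$ on $[0,1]$, put
$$p_\tau(x,y)=(1-\tau)\mu(B^\circ(x,\|y-x\|))+\tau\mu(B(x,\|y-x\|)),\qquad \bar K(x,y)=\int_0^1K(p_\tau(x,y))\,d\tau .$$
Give the training points independent uniform marks $\tau_i$ and use them to break ties. For fixed $x$, the variables $p_{\tau_i}(x,X^{(i)})$ are independent and uniform on $[0,1]$, by the randomized probability integral transform. The smallest of them belongs to the nearest neighbor. Hence $(X,X')$ has law
$$\bar k_m(x,y)\,\mu(dx)\mu(dy),\qquad k_m(p)=m(1-p)^{m-1}.\tag{2}$$

Call $K\in C^2[0,1]$ *admissible* if
$$|K^{(i)}(p)|\le p^{s-2-i}\qquad(0<p\le1,\ i=0,1,2).\tag{3}$$

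**Lemma 2.1.** Let $2^n\le m_n<2^{n+1}$, and let $K=\sum_{n=0}^{n_0}\pm m_n^{1/d}k_{m_n}$ with arbitrary signs. Then $K/C$ is admissible.

**Proof.** We have $|k_m^{(i)}(p)|\le e^3m^{i+1}e^{-mp}$ for $i\le2$. Now use $\sum_n2^{na}e^{-2^np}\le C_ap^{-a}$ with $a=i+1+1/d$. ∎

**Lemma 2.2.** If $K$ is admissible, then
$$\iint\min(1,\|x-y\|^2)\,|\bar K(x,y)|\,\mu(dx)\mu(dy)\le CN.$$

**Proof.** If $\|y-x\|>t$, then $p_\tau(x,y)\ge\mu(B(x,t))$. Since $p_\tau(x,y)$ is uniformly distributed under $\mu(dy)\,d\tau$,
$$\int_{\|y-x\|>t}|\bar K(x,y)|\,\mu(dy)\le d\cdot\mu(B(x,t))^{s-1}.\tag{4}$$
For $t\le1$, cut each unit cube $U$ into at most $Ct^{-d}$ sets $V$ of diameter at most $t$. By Hölder's inequality,
$$\int_U\mu(B(x,t))^{s-1}\mu(dx)\le\sum_V\mu(V)^s\le Ct^{-1}\mu(U)^s.\tag{5}$$
Sum over $U$ and integrate against $2t\,dt$ on $(0,1)$. ∎

## 3 Upper bounds for the finite-sample risk

Let $Q$ be a half-open cube with $\mu(Q)>0$. Divide it into $2^{kd}$ equal cubes $Q'$, and let $f_k$ equal $\mu(Q')|Q|/(\mu(Q)|Q'|)$ on $Q'$. Define
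$$e_k(Q)=\frac1{|Q|}\int_Q\min(|f_k-1|,|f_k-1|^2),\qquad \varepsilon(Q)^2=\sum_{k\ge1}2^{-k/2}e_k(Q).$$
Both are set to zero if $\mu(Q)=0$. Note that $e_k\le2$, $\varepsilon\le C$ and $e_k\le2^{k/2}\varepsilon^2$. For $j\ge0$, put
$$r_j=2^{-j},\qquad Q_j(z)=z+[-8r_j,8r_j)^d,\qquad a_j(z)=\frac{\mu(Q_j(z))}{|Q_j(z)|},\qquad\varepsilon_j(z)=\varepsilon(Q_j(z)).$$

**Lemma 3.1.** If $N<\infty$, then $\sup_j\int a_j^s\,dz\le CN$ and $\sum_{j\ge0}\int a_j^s\varepsilon_j^2\,dz\le CN$.

**Proof.** Put $A_j=\int a_j^s\,dz$. Subadditivity of $u^s$ gives $A_0\le CN$. Since $0<s<1$,
$$1+s(u-1)-u^s\ge c\min(|u-1|,|u-1|^2)\qquad(u\ge0).$$
Put $u=f_k$, average over $Q_j(z)$, multiply by $a_j(z)^s$ and integrate in $z$. The subcubes are fixed translates of $Q_{j+k}(z)$, so
$$c\int a_j(z)^se_k(Q_j(z))\,dz\le A_j-A_{j+k}.$$
Thus $A_j$ is nonincreasing, and the sum of the right side over $j$ is at most $kA_0$. Multiply by $2^{-k/2}$ and sum over $k$. ∎

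Let $H$ equal $0$, $\frac12$ and $1$ on the negative numbers, at zero and on the positive numbers, respectively. The next lemma is proved in Appendix A.

**Lemma 3.2.** Let $\mu$ be any measure on $Q=[-8,8)^d$ with $\mu(Q)=|Q|$. Put $\nu=\mu-dx$ on $Q$ and $\varepsilon=\varepsilon(Q)$.

(a) Every open or closed ball $B\subset Q$ satisfies $|\nu(B)|\le C\varepsilon$.

(b) Let $\psi$ be a function on $Q\times Q$ whose absolute value and Lipschitz constant are at most 1, and let $x\in Q$. If $A(y,w)$ is either $\psi(y,w)$ or $\psi(y,w)H(\|y-x\|-\|w-x\|)$, then $|\iint A\,d\nu\,d\nu|\le C\varepsilon^2$.

(c) If $l\ge0$ is an integer and $r_l/2\le t\le2r_l$, then $\int_{B(0,4)}|\nu(B(x,t))|\,dx\le Ct^d2^{l/4}\varepsilon$.

Now fix an admissible $K$ and a 1-Lipschitz function $g:\mathbb R^d\to[0,1]$, and suppose that $N<\infty$. Put $G(p)=\int_0^pq^2K'(q)\,dq$. By (3),
$$|G(p)|\le Cp^s,\qquad|G''(p)|\le3p^{s-2},\qquad|G(p)-G(q)|\le C|p^s-q^s|\le Cq^{s-1}|p-q|.\tag{6}$$
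Let $\chi_j(h)=(1-|\log_2(\|h\|/r_j)|)_+$, with $\chi_j(0)=0$. This function is supported in $r_j/2\le\|h\|\le2r_j$. The sum $\sum_{j\ge0}\chi_j$ is at most 1, and it equals 1 for $0<\|h\|\le1$. Define
$$I_j=\iint\chi_j(y-x)(g(y)-g(x))\,\bar K(x,y)\,\mu(dx)\mu(dy),$$
$$J_j=\iint\chi_j(y-x)(g(y)-g(x))\,\frac{G(p_1(x,y))}{v(y-x)^2}\,dx\,dy.$$

The advantage of $J_j$ is that it is an integral with respect to Lebesgue measure. To compare the two, fix a smooth even probability density $\rho$ supported in $B(0,1)$, and put $\rho_j(x)=2^{jd}\rho(2^jx)$ for $j\in\mathbb Z$. Let $I_j(z)$ and $J_j(z)$ be the same integrals with the extra factor $\rho_j(z-\frac{x+y}2)$. Their integrals in $z$ are $I_j$ and $J_j$.

**Lemma 3.3.** For all $j\ge0$ and $z\in\mathbb R^d$,
$$|I_j(z)-J_j(z)|\le Ca_j(z)^s\varepsilon_j(z)^2.$$

**Proof.** Only points $x,y\in B(z,2r_j)$ and balls inside $B(z,4r_j)$ occur. So we may assume that $\alpha=a_j(z)r_j^d>0$.

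Change variables by $x\mapsto(x-z)/r_j$. Replace $\mu$, $g$, $K(p)$ and $G(p)$ by $\mu/\alpha$, $g/r_j$, $\alpha^{2-s}K(\alpha p)$ and $\alpha^{-s}G(\alpha p)$. This divides both integrals by $a_j(z)^s$ and puts us in the setting of Lemma 3.2. The bounds (3) and (6) and the relation $G'=p^2K'$ remain valid on an interval containing $[0,|Q|]$. The integrals become
$$I=\iint\phi\,\bar K\,d\mu\,d\mu,\qquad J=\iint\phi\,v^{-2}G(p_1)\,dx\,dy,$$
where $v=v(y-x)$ and $\phi(x,y)=\rho(\frac{x+y}2)\chi_0(y-x)(g(y)-g(x))$. The function $\phi$ is bounded, Lipschitz and antisymmetric. We must show that $|I-J|\le C\varepsilon^2$.

The arguments for (4) and (5) with $t=1/4$ give $|I|\le C$, and (6) gives $|J|\le C$. We may therefore assume that $\varepsilon$ is below a small constant. By Lemma 3.2(a), on the support of $\phi$ we then have
$$v/3\le p_\tau\le3v,\qquad|p_\tau-v|\le C\varepsilon.\tag{7}$$
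Put
$$D(x,y)=p_{1/2}(x,y)-v=\int H(\|y-x\|-\|w-x\|)\,\nu(dw).$$
For each $x$, we have $p_1=p_{1/2}$ for Lebesgue almost every $y$. Taylor's formula gives
$$\bar K=K(v)+K'(v)D+O(\varepsilon^2),\qquad v^{-2}G(p_{1/2})=v^{-2}G(v)+K'(v)D+O(\varepsilon^2).$$
The first term of each expansion is symmetric in $x$ and $y$, so it integrates to zero against $\phi$. With $\psi=\phi K'(v)$, which is bounded and Lipschitz,
$$I-J=\iint\psi D\,\mu(dx)\nu(dy)+\iint\psi D\,\nu(dx)\,dy+O(\varepsilon^2).$$
In the first integral, fix $x$ and apply Lemma 3.2(b) in the variables $(y,w)$. The second integral equals $\iint A(x,w)\,\nu(dx)\nu(dw)$, where
$$A(x,w)=\int_{\|h\|>\|w-x\|}\psi(x,x+h)\,dh.$$
This function is bounded and Lipschitz, so Lemma 3.2(b) applies again. Both integrals are $O(\varepsilon^2)$. ∎

Note that if $\mu$ has a density between $\frac12$ and $\frac32$ on $Q_j(z)$, then (7) holds whatever the size of $\varepsilon$. In that case the proof uses (3) only for $p\in[v(h)/2,3v(h)/2]$ with $r_j/2\le\|h\|\le2r_j$, in the original units. We shall use this in Section 4.

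**Lemma 3.4.** $\sum_{j\ge0}|J_j|\le CN$.

**Proof.** Put $\Delta_hg=g(\cdot+h)+g(\cdot-h)-2g$ and $u_h(x)=G(\mu(B(x,\|h\|)))$. Since $u_h=u_{-h}$,
$$J_j=\frac12\int\frac{\chi_j(h)}{v(h)^2}\int\Delta_hg\cdot u_h\,dx\,dh,\qquad\text{and}\qquad\int\frac{\chi_j(h)}{v(h)^2}\,dh\le Cr_j^{-d}.\tag{8}$$
Define
$$\gamma_i=r_i^{-1}\big(|g-g*\rho_i*\rho_i|+|g*(\rho_i-\rho_{i-1})|\big).$$
In Appendix B we verify that
$$\sum_{i\ge0}\int a_i^s\gamma_i^2\,dx\le CN.\tag{9}$$
Put $T_i=\int a_i^s\varepsilon_i\gamma_i\,dx$. By Lemma 3.1, (9) and the Cauchy–Schwarz inequality, $\sum_iT_i\le CN$.

Fix $h$ in the support of $\chi_j$, and divide $g$ into three parts:
$$g=(g-g*\rho_j*\rho_j)+\sum_{i=1}^jg*(\rho_i-\rho_{i-1})*(\rho_i+\rho_{i-1})+g*\rho_0*\rho_0.$$
We bound their contributions to $\int\Delta_hg\cdot u_h$.

For the first part, move $\Delta_h$ onto $u_h$. Compare the three values of $u_h$ with $G(a_j(x)v(h))$. Lemma 3.2(a) and (6) give $|\Delta_hu_h|\le Cr_j^{d-1}a_j^s\varepsilon_j$. The contribution is at most $Cr_j^dT_j$.

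For the $i$th term of the second part, move the kernel $\Delta_h(\rho_i+\rho_{i-1})$ onto $u_h$. This kernel has integral zero, is supported in $B(0,4r_i)$, and is bounded by $C4^{-(j-i)}r_i^{-d}$. Lemma 3.2(c) with $l=j-i$ and (6) give
$$r_i^{-d}\int_{B(x,4r_i)}|u_h(y)-G(a_i(x)v(h))|\,dy\le Cr_j^{d-1}2^{(j-i)/4}a_i(x)^s\varepsilon_i(x).$$
The remaining factor is at most $r_i\gamma_i$. So the contribution is at most $Cr_j^d2^{-3(j-i)/4}T_i$.

For the third part, $|\Delta_h(g*\rho_0*\rho_0)|\le Cr_j^2$, and $\int|u_h|\le Cr_j^{d-1}\int a_j^s\le Cr_j^{d-1}N$.

Substituting in (8), we get
$$|J_j|\le C\sum_{i=0}^j2^{-3(j-i)/4}T_i+Cr_jN.$$
Summing over $j$ completes the proof. ∎

The difference between $\iint(g(y)-g(x))\bar K\,d\mu\,d\mu$ and $\sum_jI_j$ involves only pairs with $\|x-y\|>1$, so Lemma 2.2 bounds it. Lemmas 3.1, 3.3 and 3.4 therefore give
$$\Big|\iint(g(y)-g(x))\,\bar K(x,y)\,\mu(dx)\mu(dy)\Big|\le CN.\tag{10}$$

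**Theorem 3.5.** Let $d\ge2$, let $\mu$ be any probability measure on $\mathbb R^d$, and put
$$S(\mu,\eta)=\sum_{n\ge0}\ \max_{2^n\le m<2^{n+1}}m^{1/d}|R_m-R_\infty|.$$
Then, with the supremum taken over all $\eta$ that satisfy Assumption 1 with the given $\lambda$,
$$cN_\lambda(\mu)\le1+\sup_\eta S(\mu,\eta)\le CN_\lambda(\mu).\tag{11}$$
In particular, if Assumption 1 holds and $N_\lambda(\mu)<\infty$, then
$$R_m-R_\infty=o(m^{-1/d})\qquad\text{and}\qquad\sum_{m\ge1}m^{1/d-1}|R_m-R_\infty|\le CN_\lambda(\mu).\tag{12}$$

**Proof.** For the upper bound we may assume that $N<\infty$. Let $m_n$ attain the $n$th maximum, and form $K$ as in Lemma 2.1 with the signs of $R_{m_n}-R_\infty$. By (1) and (2), the corresponding partial sum of $S$ equals
$$\iint\big[\sigma^2(y)-\sigma^2(x)+(\eta(x)-\eta(y))^2\big]\bar K(x,y)\,\mu(dx)\mu(dy).$$
This is at most $CN$, by (10) with $g=\sigma^2$ and by Lemma 2.2. The upper bound and (12) follow.

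For the lower bound, take $\eta(x)=\frac12+\frac1{2d}\cos(\xi\cdot x+\omega)$, with $(\xi,\omega)$ uniform on $[-1,1]^d\times[0,2\pi]$. After averaging over $\omega$, the first term of (1) vanishes and the second becomes $(2d)^{-2}E[1-\cos(\xi\cdot(X-X'))]$. Its average over $\xi$ is at least
$$cP(d_m>1)=c\int(1-\mu(B(x,1)))^m\,\mu(dx).$$
Since $1+\sum_n2^{n/d}(1-p)^{2^n}\ge cp^{-1/d}$ for $0<p\le1$,
$$1+\sup_\eta S(\mu,\eta)\ge c\int\mu(B(x,1))^{s-1}\mu(dx).$$

Define $L$ by $L^s=2\cdot3^d$. Call a unit cube $U$ of positive mass *good* if no adjacent cube has mass greater than $L\mu(U)$. A good cube contributes at least $c\mu(U)^s$ to the last integral. From any other cube of positive mass, we reach a good cube by finitely many moves to adjacent cubes, each move multiplying the mass by more than $L$. At most $3^{dk}$ cubes reach a given good cube in $k$ moves. Hence
$$N\le\sum_{U\text{ good}}\mu(U)^s\sum_{k\ge0}3^{dk}L^{-ks}=2\sum_{U\text{ good}}\mu(U)^s,$$
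and (11) follows. ∎

**Example 1:** Suppose that $E\|X\|^q<\infty$ for some $q>d/(d-1)$. With $w_U=1+\operatorname{dist}(0,U)$, Hölder's inequality gives
$$N\le\Big(\sum_U\mu(U)w_U^q\Big)^s\Big(\sum_Uw_U^{-q(d-1)}\Big)^{1/d}<\infty.$$
So (12) holds for every multivariate distribution considered in [3]. In the plane, any finite moment of order greater than 2 gives $R_m-R_\infty=o(m^{-1/2})$. The leave-one-out estimate, whose mean is $R_{m-1}$, then estimates $R_\infty$ with a bias that is negligible on the scale $m^{-1/2}$.

**Example 2:** The upper bound also holds for majority vote among the $k$ nearest neighbors $X_{(1)},\dots,X_{(k)}$, for fixed odd $k$ and $m\ge k$, with constants depending on $k$. The conditional error is a polynomial $\Phi(a;a_1,\dots,a_k)$ in $a=\eta(X)$ and $a_i=\eta(X_{(i)})$. Choose polynomials $\Lambda_i$ with $\Lambda_i'(a)=\partial_{a_i}\Phi(a;a,\dots,a)$. Then
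$$\Phi(a;a_1,\dots,a_k)-\Phi(a;a,\dots,a)=\sum_i[\Lambda_i(a_i)-\Lambda_i(a)]+O\Big(\sum_i(a_i-a)^2\Big).$$
The law of $(X,X_{(i)})$ has the form (2), with kernel $m\binom{m-1}{i-1}p^{i-1}(1-p)^{m-i}$. The $l$th derivative of this kernel is $O(m^{l+1}e^{-mp/2})$ for $l\le2$. So Lemma 2.1, Lemma 2.2 and (10) apply as before.

## 4 Lower bounds for the finite-sample risk

We now construct distributions whose risk converges as slowly as Theorem 3.5 permits. Let $(c_j)_{j\ge0}$ be positive and summable, with $c_{j+1}/c_j\to1$. Write $c(t)=c_j$ for $2^j\le t<2^{j+1}$. In this section, constants may also depend on this sequence and on the function $F$ below. In particular,
$$c_i\le C2^{|i-j|/4}c_j.\tag{13}$$
The following lemma is proved in Appendix C.

**Lemma 4.1.** Let $\Psi$ be continuous on $(0,\infty)$, with $|\Psi(u)|\le C\min(u,1/u)$ and $\int_0^\infty\Psi(u)\,du/u>0$. Then there is a bounded function $F$ with Fourier series $\sum_{n\ge1}F_ne^{2\pi inx}$ such that
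$$\sum_n|F_n|^2\min(n/t,t/n)\le Cc(t)\qquad(t\ge1),\tag{14}$$
$$\liminf_{t\to\infty}\frac1{c(t)}\sum_n|F_n|^2\Psi(n/t)>0.\tag{15}$$

We apply it to
$$\Psi(u)=\frac1u\int e^{-v(h)}(1-\cos2\pi uh_1)\,\beta(u,h)\,dh,\qquad\beta(u,h)=\int_{B(0,\|h\|)}\cos(2\pi uy_1)\,dy.\tag{16}$$
Continuity and the bound on $\Psi$ follow from $|\beta|\le v(h)$. The integral condition follows from Fubini's theorem and the identity
$$\int_0^\infty u^{-2}(1-\cos2\pi uh_1)\cos(2\pi uy_1)\,du=\pi^2(|h_1|-|y_1|)_+ .$$

**Theorem 4.2.** Let $d\ge2$, and let $b_m\ge0$ satisfy $\sum_n\max_{2^n\le m<2^{n+1}}m^{1/d}b_m<\infty$. Then there are a density $f$ on $[0,1]^d$ with $\frac12\le f\le\frac32$ and a 1-Lipschitz $\eta$ such that $R_m-R_\infty\ge b_m$ for all sufficiently large $m$.

**Proof.** The numbers $c_j^0=\max\{m^{1/d}b_m:2^j\le m^{1/d}<2^{j+1}\}$ are summable. Choose $1\le L_i\to\infty$ with $\sum L_i^2c_i^0<\infty$, and put
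$$c_j=(j+1)^{-2}+\sum_iL_ic_i^0e^{-|i-j|/L_i}.$$
This sequence is summable, and $c_j^0=o(c_j)$. Also $c_{j+1}/c_j\to1$. Indeed, for any $M$, the finitely many terms with $L_i\le M$ are $o(j^{-2})$, and the other terms of the sum change by a factor between $e^{-1/M}$ and $e^{1/M}$.

Take $F$ from Lemma 4.1, and define the periodic functions
$$f(x)=1+\delta\operatorname{Re}F(x_1),\qquad g(x)=\frac18+\kappa\operatorname{Re}\sum_n\frac{F_n}ne^{2\pi inx_1}.$$
Since $\partial_1g=-2\pi\kappa\operatorname{Im}F$, we can fix $\kappa>0$ so that $g$ is $\frac12$-Lipschitz with values in $[\frac1{16},\frac3{16}]$. Then $\eta=\frac12-\sqrt{\frac14-g}$ is 1-Lipschitz and $\sigma^2=g$. Let $X$ have density $f$ on $[0,1]^d$, where $\delta>0$ is small enough that $\frac12\le f\le\frac32$. The constants below do not depend on $\delta$ or $m$.

Put $t=m^{1/d}$. By (1), it is enough to show that, for small $\delta$,
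$$\liminf_{m\to\infty}\frac{t\,E[g(X')-g(X)]}{c(t)}>0.\tag{17}$$

*Removing the boundary.* Let $m$ be large. Choose $j_0$ with $t^{-3/4}/2<r_{j_0}\le t^{-3/4}$, and put $\chi^*=\sum_{j\ge j_0}\chi_j$. Take $K=tk_m$, and define $G$, $I_j$ and $J_j$ as in Section 3, now for the periodic measure $f\,dx$ and with $x$ restricted to $[0,1]^d$.

We have $P(d_m>r_{j_0})\le\exp(-t^{d/4}/C)$, so the factor $\chi^*$ can be inserted in the expectation at negligible cost. The true and periodic integrands then agree unless $x$ is within $2r_{j_0}$ of the boundary. For such $x$, both kernels have mass at most 1 in $y$ before multiplication by $t$, and $|g(y)-g(x)|\le2r_{j_0}$. These $x$ contribute $O(tr_{j_0}^2)$, so
$$t\,E[g(X')-g(X)]=\sum_{j\ge j_0}I_j+O(t^{-1/2}).\tag{18}$$
The error is $o(c(t))$, because $c_j\ge(j+1)^{-2}$.

*Replacing $I_j$ by $J_j$.* Put $w_j=\min(tr_j,1/(tr_j))$. By (13), $\sum_jw_jc_j\le Cc(t)$. For $p$ comparable to $r_j^d$ and $i\le2$,
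$$|K^{(i)}(p)|\le C(mp)^{i+1+1/d}e^{-mp}p^{s-2-i}\le Cw_jp^{s-2-i}.$$
Periodicity and the note after Lemma 3.3 give $|I_j-J_j|\le Cw_j\int_{[0,1]^d}\varepsilon_j^2\,dz$.

Let $Z(u)=(\sin(16\pi u)/(16\pi u))^2$. Since $a_j\ge\frac12$, Parseval's identity gives
$$\int_{[0,1]^d}e_k(Q_j(z))\,dz\le4\int_{[0,1]^d}(a_{j+k}^2-a_j^2)\,dz=2\delta^2\sum_n|F_n|^2\big(Z(nr_{j+k})-Z(nr_j)\big).$$
Now $|Z(u/2)-Z(u)|\le C\min(u,1/u)$. By telescoping, (14) and (13), the right side is at most $C\delta^22^{k/4}c_j$. Thus $\int_{[0,1]^d}\varepsilon_j^2\le C\delta^2c_j$, and
$$\sum_{j\ge j_0}|I_j-J_j|\le C\delta^2c(t).\tag{19}$$

*Linearizing $G$.* Formula (8) holds with $x\in[0,1]^d$ and $u_h=G(p_h)$, where the mass of the ball is
$$p_h(x_1)=v(h)+\delta\operatorname{Re}\sum_nF_n\beta(n,h)e^{2\pi inx_1}.$$
For a periodic function $u$ of $x_1$, put $[u]_\pm^2=\sum_{n\ne0}|n|^{\pm1}|\hat u(n)|^2$. Let $h$ be in the support of $\chi_j$. Integrating first in $y_1$ shows that $|\beta(n,h)|\le Cr_j^d\min(1,1/(nr_j))$. Also $1-\cos2\pi nh_1\le C\min(1,(nr_j)^2)$. So (14) gives
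$$[p_h]_+^2\le C\delta^2r_j^{2d-1}c_j,\qquad[\Delta_hg]_-^2\le Cr_j^3c_j.$$

Write $v=v(h)$. Since $|p_h-v|\le C\delta v$, the function $\tilde G(p)=G(p)-G'(v)p$ has Lipschitz constant at most $C\delta w_j/r_j$ on the range of $p_h$. By Parseval's identity, $[u]_+^2$ is a constant multiple of
$$\int_0^1\!\!\int_0^1\frac{|u(a)-u(b)|^2}{\sin^2\pi(a-b)}\,da\,db.$$
Hence $[\tilde G(p_h)]_+\le C\delta w_jr_j^{-1}[p_h]_+$. As $\Delta_hg$ has mean zero,
$$\Big|\int_0^1\Delta_hg\cdot\tilde G(p_h)\,dx_1\Big|\le[\Delta_hg]_-[\tilde G(p_h)]_+\le C\delta^2r_j^dw_jc_j.$$
By (8), replacing $G(p_h)$ by $G'(v)p_h=v^2K'(v)p_h$ changes $\sum_{j\ge j_0}J_j$ by at most $C\delta^2c(t)$.

*The linear term.* After this replacement, the sum equals
$$\frac{\kappa\delta}2\sum_n\frac{|F_n|^2}n\int\chi^*(h)\,(-K'(v(h)))\,(1-\cos2\pi nh_1)\,\beta(n,h)\,dh.$$
The substitution $h\mapsto h/t$ turns it into $\frac{\kappa\delta}2\sum_n|F_n|^2\Psi_m(n/t)$. Here $\Psi_m$ is given by (16), with $e^{-v(h)}$ replaced by
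$$\chi^*(h/t)\,(1-1/m)\,(1-v(h)/m)^{m-2}.$$
This factor tends to $e^{-v(h)}$ for $h\ne0$, and for large $m$ it lies between 0 and $e^{-v(h)/2}$. By dominated convergence, $|\Psi_m(u)-\Psi(u)|\le o(1)\min(u,1/u)$ uniformly in $u$. By (14) and (15), the linear term is at least $c_*\delta c(t)$ for large $m$, where $c_*>0$ does not depend on $\delta$.

Together with (18) and (19), this shows that the lower limit in (17) is at least $c_*\delta-C\delta^2$. This is positive for small $\delta$. ∎

**Corollary 4.3.** Let $d\ge2$, and let $(b_m)$ be nonnegative and nonincreasing. There is a distribution satisfying Assumption 1, with $N_\lambda(\mu)<\infty$ and $|R_m-R_\infty|\ge b_m$ for all large $m$, if and only if
$$\sum_mm^{1/d-1}b_m<\infty.$$

**Proof.** Necessity follows from (12). If the series converges, monotonicity gives $\sum_n2^{n/d}b_{2^n}<\infty$, so Theorem 4.2 applies. ∎

**Example 3:** The sequence $m^{-1/d}(\log m)^{-a}$ is an eventual lower bound for some such distribution exactly when $a>1$. The $o(m^{-1/d})$ in (12) nevertheless cannot be replaced by a specific faster rate. Given any positive $\delta_m\to0$, apply Theorem 4.2 with $b_m=\delta_mm^{-1/d}$ on a sufficiently sparse set of $m$ and $b_m=0$ elsewhere. The resulting distribution has $R_m-R_\infty\ge\delta_mm^{-1/d}$ infinitely often.

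**Example 4:** The restriction $d\ge2$ is necessary. There are a distribution on $[0,1]$ and a 1-Lipschitz $\eta$ for which
$$\limsup_{m\to\infty}m(R_m-R_\infty)\ge\frac1{80}.$$
This is proved in Appendix D.

**Conclusion.** For $d\ge2$, a Lipschitz posterior probability and $N_\lambda(\mu)<\infty$, the rate $m^{-1/d}$ obtained from the expected nearest neighbor distance is never the rate of the risk. The dyadic maxima of $m^{1/d}|R_m-R_\infty|$ are summable, and they can dominate any summable sequence. On the line, the order $1/m$ does occur along a subsequence for a fixed distribution.

## Appendix

### A. Proof of Lemma 3.2

Let $\pi_ky$ be the center of the subcube of level $k$ that contains $y$. Both $y$ and $\pi_{k-1}y$ are within $C2^{-k}$ of $\pi_ky$. Write $|f_k-1|=u_k+u_k'$, where $u_k$ is the part on which $|f_k-1|\le1$. Then
$$\|u_k\|_2^2+\|u_k'\|_1\le Ce_k,\qquad f_k+1\le3+u_k'.$$
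If $\varepsilon=0$, then $\nu=0$. Otherwise choose $M\ge0$ with $2^{-M}$ comparable to $\varepsilon^2$.

(a) Telescope $1_B$ through the functions $1_B\circ\pi_k$, $0\le k\le M$. The first of these is constant and has $\nu$-integral zero. The $k$th difference is constant on subcubes of level $k$, and is supported on a union of such cubes of volume at most $C2^{-k}$. The remainder $1_B-1_B\circ\pi_M$ is supported on such a union of level $M$, and for it we use $|\nu|\le\mu+dx$. Hence
$$|\nu(B)|\le C\sum_{k\le M}(2^{-k/2}e_k^{1/2}+e_k)+C(2^{-M}+e_M)\le C(\varepsilon+2^{M/2}\varepsilon^2+2^{-M})\le C\varepsilon.$$

(b) Put $A_k(y,w)=A(\pi_ky,\pi_kw)$. For a suitable constant $C'$, both $|A_k-A_{k-1}|$ and $|A-A_k|$ are at most $CW_k$, where
$$W_k(y,w)=2^{-k}+1\Big\{\big|\,\|\pi_ky-x\|-\|\pi_kw-x\|\,\big|\le C'2^{-k}\Big\}.$$
The kernel $W_k$ is symmetric, at most 2, and constant on products of subcubes of level $k$. It satisfies $\int_QW_k(y,w)\,dw\le C2^{-k}$. Expanding in $u_k$ and $u_k'$ and using the Cauchy–Schwarz inequality, we get
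$$\iint W_k\,|f_k(y)-1|\,|f_k(w)-1|\,dy\,dw\le C(2^{-k}e_k+2^{-k/2}e_k^{3/2}+e_k^2)\le C(2^{-k}e_k+e_k^2).$$
This bounds the integral of $A_k-A_{k-1}$ against $\nu\otimes\nu$. The integral of $A_0$ is zero. The integral of $A-A_M$ is at most
$$C\iint W_M\,(3+u_M'(y))(3+u_M'(w))\,dy\,dw\le C(2^{-M}+e_M^2)$$
in absolute value. Since $e_k\le2^{k/2}\varepsilon^2$, the total is at most $C(\varepsilon^2+2^M\varepsilon^4+2^{-M})\le C\varepsilon^2$.

(c) Telescope $1_{B(x,t)}$ as in (a), but start at level $l$. For fixed $y$, the integral in $x$ of $1_{B(x,t)}(\pi_ly)$ is at most $Ct^d$. The $k$th difference and the $k$th remainder have $L^1(dx)$ norm at most $Ct^{d-1}2^{-k}$. Letting $k\to\infty$ gives
$$\int_{B(0,4)}|\nu(B(x,t))|\,dx\le Ct^d\sum_{k\ge l}2^{l-k}\|f_k-1\|_1.$$
Finally, $\|f_k-1\|_1\le C(e_k^{1/2}+e_k)\le Ce_k^{1/2}\le C2^{k/4}\varepsilon$. ∎

### B. Proof of (9)

Let $Q=Q_l(z)$, and write $nQ$ for its concentric dilates. We first show that
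$$\sum_{i\ge l}\int_{3Q}\gamma_i^2\,dx\le C|Q|.\tag{20}$$
The left side does not change if $g$ is replaced by $\tilde g=(g-g(z))\zeta$, where $\zeta$ is a cutoff equal to 1 on $4Q$ and supported in $5Q$. We can arrange that $\|\nabla\tilde g\|_2^2\le C|Q|$. Since $\rho$ is even, the multipliers $1-\hat\rho(r_i\xi)^2$ and $\hat\rho(r_i\xi)-\hat\rho(2r_i\xi)$ are $O(\min(1,|r_i\xi|^2))$. Moreover, $\sum_ir_i^{-2}\min(1,|r_i\xi|^4)\le C|\xi|^2$. Plancherel's theorem gives (20).

Fix a unit cube $U$ and $u>0$, and consider all cubes $Q_i(x)$ with $x\in U$, $i\ge0$ and $a_i(x)>u$. Select a maximal disjoint subfamily, treating the levels $i=0,1,\dots$ in turn. Every cube $Q_i(x)$ of the family meets a selected cube $Q$ that is at least as large, and then $x\in3Q$. The selected cubes lie in $17U$ and satisfy $|Q|<\mu(Q)/u$. By (20),
$$\sum_{i\ge0}\int_{U\cap\{a_i>u\}}\gamma_i^2\,dx\le C\min(1,\mu(17U)/u).$$
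Integration against $su^{s-1}du$ gives $\sum_i\int_Ua_i^s\gamma_i^2\le C\mu(17U)^s$. Summing over $U$ proves (9). ∎

### C. Proof of Lemma 4.1

On the unit circle $|w|=1$, define $\Pi_0=0$, $\Gamma_0=1$ and
$$\Pi_{j+1}=\Pi_j+\sqrt{c_j}\,w^{2^j}\Gamma_j,\qquad\Gamma_{j+1}=\Gamma_j-\sqrt{c_j}\,w^{-2^j}\Pi_j.$$
Then $|\Pi_j|^2+|\Gamma_j|^2=\prod_{i<j}(1+c_i)$, which is bounded. By induction, the frequencies of $\Pi_j$ lie in $[1,2^{j-1}]$ and those of $\Gamma_j$ lie in $(-2^{j-1},0]$. Each step adds only frequencies outside these intervals.

The two sequences therefore converge in $L^2$ to bounded functions $\Pi$ and $\Gamma=\sum_{i\ge0}q_iw^{-i}$, with $q_i$ real and $q_0=1$. The coefficient of $w^{2^j-i}$ in $\Pi$ is $\sqrt{c_j}\,q_i$ for $0\le i<2^{j-1}$.

For an integer $\ell\ge1$, put
$$F(x)=\sum_{k=\ell}^{2\ell-1}k^{-1/2}w^k\,\Pi(w^{\ell k}),\qquad w=e^{2\pi ix}.$$
The summands have frequencies in different residue classes modulo $\ell$. Hence
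$$\sum_n|F_n|^2\Psi(n/t)=\sum_{k=\ell}^{2\ell-1}\frac1k\sum_{j\ge0}c_j\sum_{0\le i<2^{j-1}}q_i^2\,\Psi\Big(\frac{k+\ell k(2^j-i)}t\Big).$$
The argument of $\Psi$ is within a factor 2 of $\ell k2^j/t$. The same formula with $\min(u,1/u)$ in place of $\Psi$, together with (13), gives (14).

Fix $\ell$. By (13), the terms with $|j-\log_2t|>M$ contribute $O(2^{-3M/4}c(t))$. For the other terms, as $t\to\infty$, we have $c_j/c(t)\to1$, and the inner sum is $\|\Gamma\|_2^2\Psi(\ell k2^j/t)+o(1)$. Thus, with $\Theta(u)=\sum_{j\in\mathbb Z}\Psi(2^ju)$,
$$\frac1{c(t)}\sum_n|F_n|^2\Psi(n/t)=\|\Gamma\|_2^2\sum_{k=\ell}^{2\ell-1}\frac1k\,\Theta(\ell k/t)+o(1).$$
The function $\Theta$ is continuous and satisfies $\Theta(2u)=\Theta(u)$. As $\ell\to\infty$, the last sum therefore converges, uniformly in $t$, to
$$\int_1^2\Theta(u)\,\frac{du}u=\int_0^\infty\Psi(u)\,\frac{du}u>0.$$
A sufficiently large fixed $\ell$ gives (15). ∎

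### D. Proof of the statement in Example 4

Choose $\eta\le\frac12$ with $\sigma^2(x)=\frac1{16}+\frac x8$ on $[0,1]$, and extend it by constants. Let $Y$ be the leftmost nearest neighbor of $X$. By (1), $R_m-R_\infty\ge\frac18E(Y-X)$.

The quantity $Y-X$ is a bounded lower semicontinuous function of the $m+1$ points. Hence
$$\mathcal O_M=\{\mu:\ mE(Y-X)>1/10\text{ for some }m\ge M\}$$
is open in the weak topology on probability measures on $[0,1]$. By Baire's theorem, it is enough to show that each $\mathcal O_M$ is dense.

Take a distribution with a positive continuous density, and let $0=t_0<\dots<t_n=1$ be its quantiles of orders $i/n$. Put $m=10n$ and $y_i=t_i-(t_i-t_{i-1})/3$. For $1\le i\le n$, place mass $9/m$ at $t_i$ and mass $1/m$ at $y_i$. These measures converge weakly to the given distribution as $n\to\infty$.

If $X=y_i$, and the training sequence misses $y_i$ but contains $t_i$, then $Y-X=(t_i-t_{i-1})/3$. Thus
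$$mE(Y-X)_+\ge\tfrac13\big[(1-1/m)^m-(1-10/m)^m\big].$$
Next let $t_{i-1}<u<t_i$. If $Y\le u<X$, then $X\in\{y_k,t_k\}$ for some $k\ge i$, and the training sequence misses all of $t_i,\dots,t_k$. So
$$mE(X-Y)_+=m\int_0^1P(Y\le u<X)\,du\le10\sum_{l\ge1}e^{-9l}=\frac{10}{e^9-1}.$$
Since $\frac13(e^{-1}-e^{-10})-10/(e^9-1)>\frac1{10}$, these measures belong to $\mathcal O_M$ for large $n$. ∎
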